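\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
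\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\SUM}{\mathrm{SUM}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tri}{tri}
\allowdisplaybreaks

\begin{document}
\title{Full error analysis and computational complexity\\ of the deep Kolmogorov method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep Kolmogorov method approximates solutions of Kolmogorov partial differential equations (PDEs) by training a neural network on Feynman--Kac samples. In this work we determine what this training costs for heat PDEs on the $d$-dimensional unit cube. We prove that plain stochastic gradient descent, applied to all layers of a randomly initialized ReLU network of any fixed depth, reaches mean squared error $\eps$ for all normalized square integrable terminal conditions of at most polynomial growth. The cost is $d^{O(\ln(1/\eps))}$ at positive distance from the terminal time and $d^{O(1/\eps)}$ on the whole time interval, and no assumption on the optimization error is made. In high dimensions both exponents are optimal, up to a constant factor, among all algorithms that use point values of the terminal condition. We then show that the superpolynomial cost persists for terminal conditions that are shallow networks of width $O(d)$, for which polynomially many parameters and samples suffice. Under hardness hypotheses for learning with errors, no optimizer trains the method in time polynomial in $d$ and $1/\eps$. Under an additional planted $k$-SUM hypothesis the above exponents are optimal for these terminal conditions too, for any number of inner Monte Carlo samples.
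\end{abstract}

\tableofcontents

\section{Introduction}

Deep learning methods for high-dimensional \emph{partial differential equations} (PDEs) are used in the hope that they avoid the curse of dimensionality (see, for example, the survey \cite{EHJ}). One of the simplest is the \emph{deep Kolmogorov method} (DKM) of \cite{Beck}. It uses the Feynman--Kac formula to turn a linear PDE into a regression problem, and it trains an \emph{artificial neural network} (ANN) on this problem with a variant of \emph{stochastic gradient descent} (SGD).

The error of the DKM consists of an approximation error, a sampling error, and an optimization error. If the terminal condition is itself a small ANN, then for large classes of PDEs the first two can be made smaller than $\eps$ with a number of parameters and samples that is polynomial in the dimension $d$ and in $1/\eps$; see \cite{GHJW,BGJ,HJS}. For heat PDEs, C\^impean, Do, Gonon, Jentzen \& Popescu \cite{CDGJP} bound the space-time error in terms of the architecture, the number of samples, and the optimization error. The optimization error remains an unknown term in their bound, and they name a full error analysis as a fundamental open problem. The cost of the training is likewise left open in \cite[Section~1]{BGJ}, \cite[Section~4]{BGKP}, and \cite[Section~7]{EHJ}.

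In this work we answer this question for heat PDEs. Theorem~\ref{thm:upper} is a full error analysis for the DKM with plain SGD. It shows that for every fixed accuracy the total cost is polynomial in $d$, without any regularity or structure of the terminal condition. Theorem~\ref{thm:info} shows that the degree of this polynomial has the best possible order as $\eps\to0$. Theorem~\ref{thm:hard} shows, under cryptographic hypotheses, that the polynomial bounds known for the approximation and sampling errors have no counterpart for the optimization error: even for very small shallow ANNs as terminal conditions, no optimizer trains the DKM in time polynomial in $d$ and $1/\eps$.

Theorems~\ref{thm:upper} and~\ref{thm:info} are unconditional, whereas Theorem~\ref{thm:hard} rests on unproved hypotheses that we state below. The analysis is carried out on the unit cube, the upper bound concerns wide ANNs whose hidden layers move little during the training, and we do not optimize the constants in the exponents.

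\subsection{Artificial neural networks (ANNs) and training data}

We write $|\cdot|$ for the Euclidean norm and $\sigma(y)=\max\{y,0\}$ for the \emph{rectified linear unit} (ReLU), which acts on vectors componentwise. For a column vector $h$ we write $\bar h$ for $h$ with the entry $1$ appended.

\begin{definition}[ANNs]\label{def:ann}
Let $L\in\N\backslash\{1\}$ and $\ell=(\ell_0,\dots,\ell_L)\in\N^L\times\{1\}$. An ANN with architecture $\ell$ is a tuple $\theta=(V_1,\dots,V_L)$ of matrices $V_l\in\R^{\ell_l\times(\ell_{l-1}+1)}$. Its realization $\cN^\theta\colon\R^{\ell_0}\to\R$ is given by
\begin{equation}
h^\theta_0(z)=z,\qquad h^\theta_l(z)=\sigma\bigl(V_l\bar h^\theta_{l-1}(z)\bigr)\quad(1\le l<L),\qquad \cN^\theta(z)=V_L\bar h^\theta_{L-1}(z).
\end{equation}
The last column of $V_l$ contains the biases and the other columns contain the weights. Gradients with respect to $\theta$ are computed by backpropagation with $\sigma'=\mathbf 1_{(0,\infty)}$.
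\end{definition}

\begin{setting}\label{setting}
Let $T\in(0,\infty)$, $S\in[0,T]$, and for $d\in\N$, $\eps\in(0,1)$ let
\begin{equation}\label{eq:kappa}
\kappa(\eps)=\begin{cases}\ln(1/\eps)&\colon S<T\\ 1/\eps&\colon S=T,\end{cases}
\qquad
\fK(d,\eps)=\min\bigl\{(2d)^{\kappa(\eps)},(2d/\eps)^d\bigr\},
\qquad
\Lambda=1+S\sqrt d\,\eps^{-2}.
\end{equation}
In every dimension $d$ let $\bbT$ be uniform on $[0,S]$ (so $\bbT=0$ if $S=0$), let $\bbX$ be uniform on $[0,1]^d$, let $W,W^1,W^2,\dots$ be standard Brownian motions in $\R^d$, and assume that all of these are independent. Let $\cG_d$ be the set of measurable, at most polynomially growing $g\colon\R^d\to\R$ with $\sup_{t\in[0,S]}\E[|g(\bbX+W_{T-t})|^2]\le1$. For $g\in\cG_d$ and measurable $f\colon[0,S]\times[0,1]^d\to\R$ let
\begin{equation}
u_g(t,x)=\E[g(x+W_{T-t})],\qquad \|f\|^2=\E\bigl[|f(\bbT,\bbX)|^2\bigr],\qquad \cE_g(f)=\min\{1,\|f-u_g\|^2\}.
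\end{equation}
By \emph{DKM samples for $g$ with $M$ inner values} we mean independent copies of
\begin{equation}
\bigl(\bbT,\ \bbX,\ g(\bbX+W^1_{T-\bbT}),\dots,g(\bbX+W^M_{T-\bbT})\bigr).
\end{equation}
\end{setting}

The function $u_g$ is smooth on $[0,T)\times\R^d$, solves $\frac{\partial}{\partial t}u_g+\frac12\Delta_xu_g=0$ there, and satisfies $u_g(T,\cdot)=g$. The case $S=0$ is the problem of \cite{Beck,BGJ}, and $S=T$ is the space-time problem of \cite{CDGJP}. Every measurable function bounded by $1$ lies in $\cG_d$, and so does every terminal condition in \cite{CDGJP} after division by a constant.

\subsection{Full error analysis for the deep Kolmogorov method}

\begin{theorem}\label{thm:upper}
Assume Setting~\ref{setting} and let $L\in\N\backslash\{1\}$. Then there exists $c\in(1,\infty)$ such that the following holds for all $d\in\N$, $\eps\in(0,1/c]$, $g\in\cG_d$, and $M_1,M_2,N,m\in\N$ with
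\begin{equation}
m\ge N\ge\fK(d,\eps)^c.
\end{equation}
Let $\Theta_0=(V_1,\dots,V_L)$ be a random ANN with architecture $(d+1,m,\dots,m,1)$ whose entries are independent and centered normal with standard deviation
\begin{enumerate}[(i)]
\item $\Lambda$ for the time weights and the biases in $V_1$,
\item $d^{-1/2}$ for the space weights in $V_1$,
\item $(2/m)^{1/2}$ for the weights in $V_2,\dots,V_{L-1}$, and
\item $0$ for all remaining entries.
\end{enumerate}
Let $(\bbT_{n,i},\bbX_{n,i},Y_{n,i,1},\dots,Y_{n,i,M_2})$, $n,i\in\N$, be DKM samples for $g$ that are independent of $\Theta_0$, and for every $n\in\{1,\dots,N\}$ let
\begin{equation}\label{eq:sgd}
\bbF_n(\theta)=\frac1{M_1}\sum_{i=1}^{M_1}\Bigl|\cN^\theta(\bbT_{n,i},\bbX_{n,i})-\frac1{M_2}\sum_{j=1}^{M_2}Y_{n,i,j}\Bigr|^2,
\qquad
\Theta_n=\Theta_{n-1}-\frac{\nabla\bbF_n(\Theta_{n-1})}{mN^{3/4}}.
\end{equation}
Then $\E[\cE_g(\cN^{\Theta_N})]\le\eps$.
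\end{theorem}

Theorem~\ref{thm:upper} is proved in Subsection~\ref{subsec:proofupper}. Each $\bbF_n$ is a copy of the loss function of \cite{CDGJP}, with $M_1$ sample points and $M_2$ inner Monte Carlo samples. As in \cite{Beck}, every step uses new samples. All weights and biases are trained with one constant learning rate, and the estimate concerns the last iterate. By Markov's inequality it implies $\P(\|\cN^{\Theta_N}-u_g\|^2\ge\delta)\le\eps/\delta$ for all $\delta\in(0,1]$.

The constant $c$ depends only on $T$, $S$, and $L$. With $m=N$ and $M_1=M_2=1$ the method uses $N$ values of $g$ and $O(LN^3)$ operations in exact arithmetic. For $S=0$ the algorithm does not depend on $\eps$, and Theorem~\ref{thm:upper} gives for all $d$ and $m\ge N$ that
\begin{equation}
\E[\cE_g(\cN^{\Theta_N})]\le c\,N^{-1/(c\ln(2d))}.
\end{equation}

\subsection{Lower bounds for the cost of the deep Kolmogorov method}

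The first lower bound applies to all algorithms that use point values of $g$.

\begin{theorem}\label{thm:info}
Assume Setting~\ref{setting}. Then there exists $c\in(1,\infty)$ with the following property. Let $d,N\in\N$, $\eps\in(0,1/c]$, and assume that $d\ge\kappa(\eps)^2$, or that $S=T$ and $d^2\le1/\eps$. Consider a randomized algorithm that evaluates $g$ at no more than $N$ adaptively chosen points and returns a function $f$ that depends on $g$ only through these values. If $\E[\cE_g(f)]\le\eps$ for all measurable $g\colon\R^d\to\{-1,1\}$, then $N\ge\fK(d,\eps)^{1/c}$.
\end{theorem}

Theorem~\ref{thm:info} exploits that there are very many terminal conditions. It leaves open what happens in the situation of \cite{GHJW,BGJ}, where $g$ is a small ANN. To treat this situation, let $\tri(y)=1-4\operatorname{dist}(y,\Z)$ be the triangle wave and let
\begin{equation}\label{eq:gs}
g_s(x)=\tri\bigl(\max\{-2d,\min\{2d,\langle s,x\rangle\}\}\bigr),\qquad s\in\{0,1\}^d,\ x\in\R^d.
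\end{equation}
Each $g_s$ is bounded by $1$ and is realized by an ANN with one hidden layer of $8d+1$ neurons.

\begin{definition}[Training cost]\label{def:cost}
An \emph{algorithm of cost $N$} is a Boolean circuit with at most $N$ gates that has access to fair random bits and to the first $N$ binary digits of each real input. Assume Setting~\ref{setting} and let $M_2\in\N\cup\{\infty\}$. We denote by $\fC_{M_2}(d,\eps)$ the infimum of all $N\in\N$ for which some algorithm of cost $N$ has the following property. For every $s\in\{0,1\}^d$, given $N$ DKM samples for $g_s$ with $\min\{M_2,N\}$ inner values, it returns the binary expansions of the parameters of an ANN $\vartheta$, of any architecture, with $\E[\cE_{g_s}(\cN^\vartheta)]\le\eps$.
\end{definition}

Running time on a digital computer bounds this cost up to a polynomial. Definition~\ref{def:cost} therefore covers SGD, Adam, second order methods, restarts, and every other optimizer that sees $g$ only through loss functions as in \eqref{eq:sgd}. Samples may be reused, and the architecture, the initialization, and the hyperparameters may depend on $T,S,d,\eps$ in any way.

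The hypotheses concern two testing problems. A \emph{test} is an algorithm that accepts or rejects. Its \emph{advantage} is the absolute difference of its acceptance probabilities under the two distributions in question. Let $n,a,d,k\in\N$ with $k\le d$, let $q=n^{a+1}$, and let $\Z_q=\Z/q\Z$.
\begin{itemize}
\item $\LWE_{n,a}$ (\emph{learning with errors}, \cite{Regev}): distinguish the pairs $(B_i,\langle B_i,\omega\rangle/q+n^{-a}\xi_i\bmod1)$, $i\in\N$, from independent uniform pairs in $\Z_q^n\times[0,1)$. Here $\omega,B_1,B_2,\ldots\in\Z_q^n$ are uniform, $\xi_1,\xi_2,\dots$ are standard normal, and all of these are independent.
\item $\SUM_{n,a,d,k}$ (\emph{planted $k$-SUM}): distinguish $(A,As)$ from a uniform element of $\Z_q^{n\times(d+1)}$. Here $A\in\Z_q^{n\times d}$ is uniform, and $s$ is independent of $A$ and uniform among the vectors in $\{0,1\}^d$ with $k$ ones.
\end{itemize}
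\begin{enumerate}[(H1)]
\item For all $a,p\in\N$ and all sufficiently large $n$, every test of cost $n^p$ for $\LWE_{n,a}$ has advantage less than $n^{-p}$.
\item There exist $\beta\in(\frac12,1]$ and $\delta>0$ such that for all sufficiently large $n$, every test of cost $2^{\delta n^\beta}$ for $\LWE_{n,1}$ has advantage less than $2^{-\delta n^\beta}$.
\item There exists $\delta>0$ such that for all $a,k\in\N$ and all sufficiently large $n$, every test of cost $n^{\delta k}$ for $\SUM_{n,a,n^2,k}$ has advantage less than $\frac15$.
\end{enumerate}
Hypothesis (H1) is the usual assumption of lattice-based cryptography, and (H2) is a subexponential version of it. The best known attacks have cost $2^{\Theta(n)}$, which corresponds to $\beta=1$. Both hypotheses are supported by quantum reductions from worst-case lattice problems \cite{Regev,PRS}. Hypothesis (H3) is less standard. It is an analogue over $\Z_q$ of the planted XOR assumption in \cite{CG}; see also \cite{ASSVV}.

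\begin{theorem}\label{thm:hard}
Assume Setting~\ref{setting}.
\begin{enumerate}[(i)]
\item\label{it:1} If $S=T$ and {\rm(H1)} holds, then
\begin{equation}
\limsup_{d\to\infty}\frac{\ln\fC_\infty(d,1/d)}{\ln d}=\infty.
\end{equation}
\item\label{it:2} If $S<T$, $M_2\in\N$, and {\rm(H2)} holds with exponent $\beta$, then
\begin{equation}
\limsup_{d\to\infty}\frac{\ln\fC_{M_2}(d,1/d)}{[(\ln d)^2/\ln\ln d]^{\beta}}>0.
\end{equation}
\item\label{it:3} If {\rm(H1)} and {\rm(H3)} hold, then there exists $c\in(1,\infty)$ such that for all $\eps\in(0,1/c]$ it holds that
\begin{equation}
\limsup_{d\to\infty}\frac{\ln\fC_\infty(d,\eps)}{\ln d}\ge\frac{\kappa(\eps)}c.
\end{equation}
\end{enumerate}
In each case the training cost is not bounded by any polynomial in $d$ and $1/\eps$.
\end{theorem}

Theorems~\ref{thm:info} and~\ref{thm:hard} are proved in Section~\ref{sec:lower}. For $\beta=1$, item~\ref{it:2} matches the bound $\exp(O((\ln d)^2))$ of Theorem~\ref{thm:upper} up to the factor $\ln\ln d$ in the exponent. Item~\ref{it:3} matches Theorem~\ref{thm:upper} up to a constant factor in the exponent. It also bears on the remark in \cite{CDGJP} that a large $M_2$ may help in simulations: in the worst case, no choice of $M_2$ and of the optimizer improves the order of the exponent attained by plain SGD with $M_2=1$.

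The obstruction in Theorem~\ref{thm:hard} lies in the optimization alone. Indeed, $u_{g_s}$ is a function of $t$ and $\langle s,x\rangle$ that is $\frac12$-H\"older with constant $4\sqrt d$ in the first variable and $4$-Lipschitz in the second. Piecewise linear interpolation therefore approximates it by an ANN of size polynomial in $d$ and $1/\eps$. By Hoeffding's inequality, minimizing the loss over these $2^d$ ANNs succeeds with $O(d\eps^{-2})$ samples. On the other hand, Theorem~\ref{thm:hard} says nothing about methods with other access to $g$. For instance, the values of $g_s$ at the halves of the $d$ unit vectors reveal $s$.

\subsection{Literature review}

Polynomial bounds for the approximation error for Kolmogorov PDEs are proved in \cite{GHJW,HJS} and for the sampling error in \cite{BGJ}. The experiments in \cite{BDG} (see also \cite[Figure~4.2]{BGKP}) suggest that, at a fixed accuracy, the training cost for heat PDEs is polynomial in $d$. Theorem~\ref{thm:upper} proves a statement of this kind, and the lower bounds show that the degree cannot be independent of the accuracy.

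The closest earlier full error analysis is due to Gonon \cite{Gonon}; see also \cite{NS}. It treats shallow ANNs with a frozen hidden layer and a diffusion above a fixed threshold, and its bounds are polynomial in $d$, $1/\eps$, and $\|g\|_{L^1(\R^d)}$. This is consistent with our lower bounds. In that regime $2\pi T>1$, and since $|u_g(0,x)|\le(2\pi T)^{-d/2}\|g\|_{L^1(\R^d)}$, the $L^1$-norm is exponentially large for solutions of size one. Full error analyses for the deep Ritz method are reviewed in \cite{JWYZ}, and worst-case hardness results for numerical computations with ANNs are given in \cite{FGZ}.

For the optimization error we follow the strategy of Daniely \cite{Daniely}, who compares SGD on a wide ANN with vanishing output layer to SGD on the output layer alone. We give a direct proof because we need the quadratic loss, unbounded labels, and the last iterate. The representation of monomials by random features with Hermite weights appears in \cite{ALL}. Learning through low-degree approximation goes back to \cite{LMN}; see \cite{HSSV} for Lipschitz functions and random ReLU features, and \cite{KW} for Gaussian smoothing in agnostic learning together with cryptographic lower bounds. The ingredients specific to the heat PDE are the dimension-free Legendre estimate in Lemma~\ref{lem:legendre} and the separate treatment of the time variable in Lemma~\ref{lem:fourier}.

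The hardness of learning periodic ridge functions of Gaussian inputs under label noise is derived from lattice problems in \cite{SZB,LZZ}, in the latter work for shallow ReLU ANNs; see also \cite{DKR}. These results do not apply directly to the DKM, whose noise is prescribed by the PDE, vanishes at the terminal time, and can be reduced at will through $M_2$. Our starting point is that one LWE sample simulates all inner Monte Carlo values of a DKM sample, with the LWE error as a part of the Brownian increments (Proposition~\ref{prop:sim}). The reduction from LWE to LWE with binary or sparse secrets is not ours: Proposition~\ref{prop:hybrid} is a variant, for continuous inputs, of the reductions of Micciancio \cite{Mic} and Gupte, Vafa \& Vaikuntanathan \cite{GVV}. The idea of replacing the leftover hash lemma by a planted sum assumption is from \cite{ASSVV}; see also \cite{CG}.

We know of no earlier work that gives matching upper and lower bounds in $d$ and $\eps$ for the cost of the DKM including its training.

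\subsection{Structure of this article}

Section~\ref{sec:apriori} contains a priori estimates for solutions of heat PDEs. In Section~\ref{sec:approx} we use them to approximate $u_g$ by the last hidden layer of the ANN at initialization. In Section~\ref{sec:dkm} we analyze SGD and prove Theorem~\ref{thm:upper}. Section~\ref{sec:lower}, which is independent of Sections~\ref{sec:apriori}--\ref{sec:dkm}, contains the lower bounds.

From now on $C$ denotes constants that depend only on $T,S,L$ and may change from line to line. We call $\eps$ \emph{small} if it lies below a threshold that depends only on $T,S,L$. We abbreviate $\fK=\fK(d,\eps)$. For small $\eps$ each of the two terms in the minimum defining $\fK$ is at least $\max\{2d,\eps^{-1/2}\}$. Hence $d$, $1/\eps$, and $\Lambda$ are at most $\fK^C$.

\section{Explicit a priori estimates for solutions of heat PDEs}\label{sec:apriori}

In this section we show that $u_g(t,\cdot)$ is close to a polynomial whose degree does not depend on $d$ (Corollary~\ref{cor:degree}). We write $\|\cdot\|_2$ for the norm of $L^2([0,1]^d)$, and $|\alpha|$ for the sum of the entries of a multi-index $\alpha\in\N_0^d$. The Hermite polynomials $\He_\alpha$ are orthogonal for the standard normal distribution on $\R^d$ and have squared norm $\alpha!$.

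\subsection{Explicit a priori estimates for derivatives}

\begin{lemma}\label{lem:deriv}
Assume Setting~\ref{setting}, let $g\in\cG_d$, $t\in[0,S]$, and assume $r=T-t>0$. Then
\begin{equation}\label{eq:hermite}
\sum_{\alpha\in\N_0^d}\frac{r^{|\alpha|}}{\alpha!}\|\partial_x^\alpha u_g(t,\cdot)\|_2^2\le1.
\end{equation}
In particular, $\|u_g(t,\cdot)\|_2\le1$, $\|\partial_{x_i}u_g(t,\cdot)\|_2\le r^{-1/2}$, and $\|\partial_tu_g(t,\cdot)\|_2\le\sqrt d/r$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Let $Z$ be standard normal in $\R^d$. Differentiating the heat kernel gives $\partial^\alpha_xu_g(t,x)=r^{-|\alpha|/2}\E[g(x+\sqrt rZ)\He_\alpha(Z)]$. Bessel's inequality hence shows that
\[
\sum_\alpha\frac{r^{|\alpha|}}{\alpha!}|\partial^\alpha_xu_g(t,x)|^2\le\E\bigl[|g(x+\sqrt rZ)|^2\bigr].
\]
Integrating over $x\in[0,1]^d$ yields \eqref{eq:hermite}. The last assertion follows from $|\partial_tu_g|^2=\frac14|\Delta_xu_g|^2\le\frac d4\sum_i|\partial_{x_i}^2u_g|^2$ and $\sum_i\|\partial^2_{x_i}u_g(t,\cdot)\|_2^2\le2r^{-2}$.
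\end{proof}

\subsection{Dimension-free estimates for Legendre coefficients}

The orthonormal Legendre polynomials on $[0,1]$ are
\begin{equation}\label{eq:legendre}
p_n(y)=\sqrt{2n+1}\sum_{j=0}^n(-1)^{n+j}\binom nj\binom{n+j}jy^j.
\end{equation}
For $\nu\in\N_0^d$ let $p_\nu(x)=\prod_ip_{\nu_i}(x_i)$. Let $\Pi_k$ be the orthogonal projection in $L^2([0,1]^d)$ onto the span of the $p_\nu$ with $|\nu|\le k$. On functions of $(t,x)$ it acts in the variable $x$.

\begin{lemma}\label{lem:legendre}
In the situation of Lemma~\ref{lem:deriv} let $\hat u_\nu=\int_{[0,1]^d}u_g(t,x)p_\nu(x)\dd x$. Then
\begin{equation}
\sum_{\nu\in\N_0^d}(1+4r)^{|\nu|}\,\hat u_\nu^2\le1.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:legendre}]
Let $\varpi(y)=y(1-y)$ and $D_jf=(-1)^j(\varpi^jf^{(j)})^{(j)}$. Integration by parts shows for smooth $f,h$ that $\int_0^1fD_jh=\int_0^1\varpi^jf^{(j)}h^{(j)}$. So $D_j$ is symmetric. As it does not increase the degree of a polynomial, each $p_n$ is an eigenfunction. Comparing leading coefficients gives the eigenvalue $\frac{(n+j)!}{(n-j)!}$ for $n\ge j$.

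Fix $\alpha$ and consider the measure $\prod_i\varpi(x_i)^{\alpha_i}\dd x$ on $[0,1]^d$. By the above, the functions $\partial^\alpha p_\nu$ with $\nu\ge\alpha$ are orthogonal for this measure, with squared norms
\[
\lambda_{\nu,\alpha}=\prod_{i=1}^d\frac{(\nu_i+\alpha_i)!}{(\nu_i-\alpha_i)!}\ge\alpha!\binom\nu\alpha,
\]
and their inner products with $\partial^\alpha_xu_g(t,\cdot)$ equal $\lambda_{\nu,\alpha}\hat u_\nu$. Bessel's inequality and $\varpi\le\frac14$ therefore give
\[
\sum_{\nu\ge\alpha}\alpha!\binom\nu\alpha\hat u_\nu^2\le4^{-|\alpha|}\|\partial_x^\alpha u_g(t,\cdot)\|_2^2.
\]
We multiply by $(4r)^{|\alpha|}/\alpha!$ and sum over $\alpha$. The binomial theorem and \eqref{eq:hermite} then yield the claim.
\end{proof}

\begin{cor}\label{cor:degree}
Assume Setting~\ref{setting}. Then there exists $c\in(0,\infty)$ such that for all $d,k\in\N$, $g\in\cG_d$, $\eps\in(0,\frac12]$ with $k\ge c\kappa(\eps)$ it holds that $\|u_g-\Pi_ku_g\|^2\le\eps/40$.
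\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Lemma~\ref{lem:legendre} shows that $\|u_g-\Pi_ku_g\|^2\le\E[(1+4(T-\bbT))^{-k-1}]$. This is at most $(1+4(T-S))^{-k}$ if $S<T$ and at most $(4kT)^{-1}$ if $S=T$.
\end{proof}

\section{Error estimates for random ANN approximations}\label{sec:approx}

In this section we represent $u_g$ approximately by random Fourier features (Lemma~\ref{lem:fourier}), then by random ReLU features (Lemma~\ref{lem:relu}), and finally by the last hidden layer of $\Theta_0$ (Proposition~\ref{prop:deep}). Let $v,b\in\R$ and $w\in\R^d$ be independent and standard normal, and let
\begin{equation}
y(t,x)=\Lambda vt+d^{-1/2}\langle w,x\rangle.
\end{equation}
Each neuron in the first hidden layer of $\Theta_0$ is distributed as $\sigma(y(\cdot)+\Lambda b)$.

\subsection{Error estimates for shallow approximations}

\begin{lemma}\label{lem:fourier}
Assume Setting~\ref{setting}, let $d\in\N$, $g\in\cG_d$, and let $\eps$ be small. Then there exist $\lambda\in[1,\fK^C]$ and a complex random variable $\phi=\phi(v,w)$ with $\|\phi\|_{L^4(\P)}\le\fK^C$ such that the function $f_0(z)=\E[\phi\,e^{\ii\lambda y(z)}]$ is real-valued and satisfies $\|f_0-u_g\|^2\le\eps/20$.
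\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Write $u=u_g$. After smoothing in time we give one construction for each of the two terms in the minimum defining $\fK$.

\emph{Step 1: smoothing in time.} Let $S'=(1-\eps^{4/3})S$, let $[\tau]$ be the point of $[0,S']$ nearest to $\tau\in\R$, and let $I=[-1/\eps,S+1/\eps]$. For $\lambda\ge1$ let
\begin{equation}\label{eq:smooth}
\varphi(t)=\frac{\lambda\Lambda}{\sqrt{2\pi}}\,\E\bigl[e^{\ii\lambda\Lambda vt}\bigr],\qquad(\cS f)(t,x)=\int_I\varphi(t-\tau)f([\tau],x)\dd\tau.
\end{equation}
Here $\varphi$ is the centered normal density with standard deviation $(\lambda\Lambda)^{-1}$. We have $T-S'\ge T\eps^{4/3}$. So by Lemma~\ref{lem:deriv} the map $\tau\mapsto u([\tau],\cdot)$ takes values in the unit ball of $L^2([0,1]^d)$ and is Lipschitz continuous with constant $\sqrt d\,\eps^{-4/3}/T$. This constant is at most $C\Lambda\eps^{2/3}$ if $S>0$, and the map is constant if $S=0$. For $t\in[0,S]$ Chebyshev's inequality gives $\int_{\R\backslash I}\varphi(t-\tau)\dd\tau\le\eps^2$, and hence $\|\cS u(t,\cdot)-u([t],\cdot)\|_2\le C\eps^{2/3}$. Since $\P(\bbT>S')\le\eps^{4/3}$, it follows that
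\begin{equation}\label{eq:step1}
\|\cS u-u\|\le C\eps^{2/3}.
\end{equation}

\emph{Step 2: the bound $(2d)^{C\kappa(\eps)}$.} Choose $k\in\N$ with $k\le C\kappa(\eps)$ so large that Corollary~\ref{cor:degree} applies and $(\sqrt e/2)^k\le\eps$. Let $\lambda=\sqrt k$ and
\[
a(x)=\frac{k|x|^2}{2d},\qquad Q(x)=\sum_{j=0}^k\frac{a(x)^j}{j!},\qquad f_0=e^{-a}Q\,\cS\Pi_ku.
\]
On $[0,1]^d$ we have $a\le k/2$ and therefore
\[
0\le1-e^{-a}Q\le e^{-a}2^{-k}\sum_{j>k}\frac{(2a)^j}{j!}\le e^a2^{-k}\le\eps.
\]
Moreover, $\|\cS\Pi_ku\|\le1$ and $\cS\Pi_ku-u=\Pi_k(\cS u-u)+(\Pi_ku-u)$. Corollary~\ref{cor:degree} and \eqref{eq:step1} thus show for small $\eps$ that $\|f_0-u\|\le\sqrt{\eps/40}+C\eps^{2/3}\le\sqrt{\eps/20}$.

Next write $Q(x)(\Pi_ku)([\tau],x)=\sum_{|\alpha|\le3k}c_\alpha(\tau)x^\alpha$. The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials. In this norm $Q$ is bounded by $e^{k/2}$, and $p_\nu$ is bounded by $16^{|\nu|}$ due to \eqref{eq:legendre}. There are at most $(d+1)^k$ multi-indices with $|\nu|\le k$, and $|\hat u_\nu|\le1$. Hence
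\begin{equation}\label{eq:coeff}
\sum_\alpha|c_\alpha(\tau)|\le\bigl(16\sqrt e\,(d+1)\bigr)^k.
\end{equation}
Let
\[
\phi=\frac{\lambda\Lambda}{\sqrt{2\pi}}\sum_{|\alpha|\le3k}\Bigl(\frac{\sqrt d}{\ii\lambda}\Bigr)^{|\alpha|}\He_\alpha(w)\int_Ic_\alpha(\tau)e^{-\ii\lambda\Lambda v\tau}\dd\tau.
\]
The identity $\E[\He_\alpha(w)e^{\ii\langle\xi,w\rangle}]=(\ii\xi)^\alpha e^{-|\xi|^2/2}$ with $\xi=\lambda d^{-1/2}x$ and \eqref{eq:smooth} show that $\E[\phi\,e^{\ii\lambda y(\cdot)}]=f_0$. By Gaussian hypercontractivity, the $L^4$-norm of a polynomial of degree $j$ in $w$ is at most $3^{j/2}$ times its $L^2$-norm (see \cite[Theorem~5.10]{Janson}). For $|\alpha|\le3k$ this gives $\|\He_\alpha(w)\|_{L^4(\P)}\le3^{|\alpha|/2}\sqrt{\alpha!}\le(3\lambda)^{|\alpha|}$. With \eqref{eq:coeff} we obtain
\[
\|\phi\|_{L^4(\P)}\le\lambda\Lambda(S+2/\eps)(3\sqrt d)^{3k}\bigl(16\sqrt e\,(d+1)\bigr)^k\le(2d)^{C\kappa(\eps)}.
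\]

\emph{Step 3: the bound $(2d/\eps)^{Cd}$.} Let $\lambda=d^3\eps^{-2}$, let $U(t,x)=u(t,x)\mathbf 1_{[0,1]^d}(x)$, and let $\tilde U(t,x)=\E[U(t,x+\xi)]$, where $\xi\in\R^d$ has independent centered normal entries of variance $d/\lambda^2$. Every $f\in C^1([0,1])$, extended by zero, satisfies
\[
\int_\R|f(\cdot+h)-f|^2\le h^2\int_0^1|f'|^2+2|h|\sup f^2\qquad\text{and}\qquad\sup f^2\le\int_0^1(f^2+2|ff'|).
\]
We apply this in the variable $x_i$ and use Lemma~\ref{lem:deriv}. For $t\in[0,S']$, a shift by $h$ in this variable changes $U(t,\cdot)$ by a function whose squared $L^2(\R^d)$-norm is at most $C(h^2\eps^{-4/3}+|h|\eps^{-2/3})$. For $h=\xi_i$ the expectation of this bound is at most $Cd^{-2}\eps^{4/3}$. Shifting one variable at a time gives $\|\tilde U(t,\cdot)-u(t,\cdot)\|_2\le C\eps^{2/3}$. By \eqref{eq:step1}, the function $f_0=\cS\tilde U$ hence satisfies $\|f_0-u\|\le C\eps^{2/3}\le\sqrt{\eps/20}$.

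The density of $\xi$ is $x\mapsto(\lambda/\sqrt{2\pi d})^d\,\E[\exp(\ii\lambda d^{-1/2}\langle w,x\rangle)]$. Therefore $f_0=\E[\phi\,e^{\ii\lambda y(\cdot)}]$ with
\[
\phi=\frac{\lambda\Lambda}{\sqrt{2\pi}}\Bigl(\frac{\lambda}{\sqrt{2\pi d}}\Bigr)^d\int_I\int_{[0,1]^d}u([\tau],x)e^{-\ii\lambda y(\tau,x)}\dd x\dd\tau,
\]
and $|\phi|\le\lambda^{d+1}\Lambda(S+2/\eps)\le(2d/\eps)^{Cd}$.

We use Step 2 if $\fK=(2d)^{\kappa(\eps)}$ and Step 3 otherwise.
\end{proof}

\begin{lemma}\label{lem:relu}
Assume Setting~\ref{setting}, let $d\in\N$, $g\in\cG_d$, and let $\eps$ be small. Then there exists a real random variable $\Phi=\Phi(v,w,b)$ with $\|\Phi\|_{L^4(\P)}\le\fK^C$ such that the function $f_1(z)=\E[\Phi\,\sigma(y(z)+\Lambda b)]$ satisfies $\|f_1-u_g\|^2\le\eps/10$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:relu}]
Take $\lambda,\phi,f_0$ from Lemma~\ref{lem:fourier}, and fix $\chi\in C^2(\R,[0,1])$ with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-2,2]$. Let
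\[
B=\max\{1,\|\phi\|_{L^4(\P)}\},\qquad R=2\Lambda\sqrt{(T^2+1)\ln(B/\eps)},\qquad F(\upsilon)=e^{\ii\lambda\upsilon}\chi(\upsilon/R).
\]
For $z\in[0,S]\times[0,1]^d$ the variable $y(z)$ is centered normal with variance at most $\Lambda^2(T^2+1)$. Hence $\P(|y(z)|>R)\le2(\eps/B)^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cutoff}
|\E[\phi F(y(z))]-f_0(z)|\le2\eps.
\end{equation}
As $F$ has compact support, we have for all $\upsilon\in\R$ that
\[
F(\upsilon)=\int_\R F''(\tau)\sigma(\upsilon-\tau)\dd\tau=\E[\zeta(b)\sigma(\upsilon+\Lambda b)],\qquad\text{where }\zeta(b)=\sqrt{2\pi}\Lambda e^{b^2/2}F''(-\Lambda b).
\]
The function $\zeta$ vanishes for $|b|>2R/\Lambda$, and $|F''|\le C\lambda^2$. So $|\zeta|\le C\Lambda\lambda^2(B/\eps)^{8(T^2+1)}\le\fK^C$. Let $\Phi=\operatorname{Re}(\phi\,\zeta(b))$. Then $f_1=\operatorname{Re}\E[\phi F(y(\cdot))]$, and \eqref{eq:cutoff} shows that $\|f_1-u_g\|\le\sqrt{\eps/20}+2\eps\le\sqrt{\eps/10}$.
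\end{proof}

\subsection{Error estimates for deep approximations}

For an ANN $\theta$ with architecture $(d+1,m,\dots,m,1)$ we use the normalized features and output parameters
\begin{equation}\label{eq:normalize}
\psi^\theta=m^{-1/2}\bar h^\theta_{L-1},\qquad\ba^\theta=m^{1/2}V_L^\top,\qquad\text{so that }\cN^\theta=\langle\ba^\theta,\psi^\theta\rangle.
\end{equation}

\begin{prop}\label{prop:deep}
Assume Setting~\ref{setting}, let $L\in\N\backslash\{1\}$, $d,m\in\N$, $g\in\cG_d$, let $\eps$ be small, and let $\Theta_0$ be as in Theorem~\ref{thm:upper}. Then there exists a measurable function $\bc\in\R^{m+1}$ of $\Theta_0$ such that
\begin{equation}
\E[|\bc|^2]\le\fK^C\qquad\text{and}\qquad\E\bigl[\|\langle\bc,\psi^{\Theta_0}\rangle-u_g\|^2\bigr]\le\frac\eps{10}+\frac{\fK^C}m.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Take $\Phi,f_1$ from Lemma~\ref{lem:relu}. Write the $j$-th row of $V_1$ as $(\Lambda v_j,d^{-1/2}w_j,\Lambda b_j)$, let $\Phi_j=\Phi(v_j,w_j,b_j)$, and let $A_l\in\R^{m\times m}$ be the weight matrix in $V_l$ for $2\le l<L$. Define
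\[
c_1=\tfrac1m(\Phi_1,\dots,\Phi_m),\qquad c_l=A_lc_{l-1},\qquad\bc=\sqrt m\,(c_{L-1},0).
\]
Since $\E[|c_l|^2]=2\,\E[|c_{l-1}|^2]$, we have $\E[|\bc|^2]=2^{L-2}\E[\Phi^2]\le\fK^C$.

Fix $z\in[0,S]\times[0,1]^d$ and write $h_l=h_l^{\Theta_0}(z)$. The Cauchy--Schwarz inequality shows for all $i,j$ that
\[
\E[\Phi_i^2h_{1,j}^2]\le\Gamma:=\sqrt3\,\Lambda^2(T^2+2)\|\Phi\|^2_{L^4(\P)}.
\]
So $\langle c_1,h_1\rangle$ has mean $f_1(z)$ and variance at most $\Gamma/m$, and $\E[|c_1|^2|h_1|^2]\le\Gamma$. Next let $a,a'$ be rows of $A_l$, possibly equal, and let $c,h\in\R^m$ be deterministic. The symmetry of $a$, the identity $\sigma(y)-\sigma(-y)=y$, and the Cauchy--Schwarz inequality give
\[
\E[\langle a,c\rangle\sigma(\langle a,h\rangle)]=\tfrac1m\langle c,h\rangle,\qquad\E[\langle a,c\rangle^2\langle a',h\rangle^2]\le12m^{-2}|c|^2|h|^2.
\]
It follows that $\E[|c_l|^2|h_l|^2]\le12^{l-1}\Gamma$ and that $l\mapsto\langle c_l,h_l\rangle$ is a martingale whose $l$-th increment has variance at most $12^{l-1}\Gamma/m$. Thus $\langle\bc,\psi^{\Theta_0}(z)\rangle=\langle c_{L-1},h_{L-1}\rangle$ has mean $f_1(z)$ and variance at most $12^L\Gamma/m$. Integrating over $z$ and using Lemma~\ref{lem:relu} gives the claim.
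\end{proof}

\section{Full error estimates for the deep Kolmogorov method}\label{sec:dkm}

In this section we show that SGD does almost as well as any fixed choice of the output layer (Proposition~\ref{prop:sgd}). Together with Proposition~\ref{prop:deep} this gives Theorem~\ref{thm:upper}.

\subsection{Explicit a priori estimates for ANNs near the initialization}

\begin{setting}\label{setting2}
Assume Setting~\ref{setting}, let $L\in\N\backslash\{1\}$, $d,m\in\N$, let $\rho\ge\max\{2,\sqrt{T^2+d+1}\}$, and let $H=(2\rho)^L$. Let $\theta_0=(V_1^0,\dots,V_L^0)$ be a deterministic ANN with architecture $(d+1,m,\dots,m,1)$ whose operator norms satisfy
\begin{equation}\label{eq:good}
\|V_1^0\|_\op\le\rho\sqrt m,\qquad\|V_l^0\|_\op\le\rho\quad(2\le l<L),\qquad V_L^0=0.
\end{equation}
For every ANN $\theta=(V_1,\dots,V_L)$ with this architecture let $\Delta(\theta)=\max_{l<L}\|V_l-V_l^0\|_\op$.
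\end{setting}

\begin{lemma}\label{lem:ann}
Assume Setting~\ref{setting2}, let $\theta$ satisfy $\Delta(\theta)\le1$, and let $z\in[0,S]\times[0,1]^d$, $l\in\{1,\dots,L-1\}$. Then
\begin{equation}
|\psi^\theta(z)|\le H,\qquad|\psi^\theta(z)-\psi^{\theta_0}(z)|\le H\Delta(\theta),\qquad\|\nabla_{V_l}\cN^\theta(z)\|_\op\le H|\ba^\theta|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ann}]
We omit $z$. We have $|\bar h_0^\theta|\le\rho$, $|\bar h_1^\theta|\le(\rho\sqrt m+1)\rho+1$, and $|\bar h_j^\theta|\le(\rho+2)|\bar h^\theta_{j-1}|$ for $2\le j<L$. Hence $|\bar h^\theta_j|\le(2\rho)^{j+1}\sqrt m$ for $0\le j<L$, which gives the first bound. Next,
\[
|h_j^\theta-h_j^{\theta_0}|\le\Delta(\theta)|\bar h^\theta_{j-1}|+\|V_j^0\|_\op|h^\theta_{j-1}-h^{\theta_0}_{j-1}|,
\]
and the last term vanishes for $j=1$. By induction $|h_j^\theta-h_j^{\theta_0}|\le\Delta(\theta)(2\rho)^{j+1}\sqrt m$, which gives the second bound. Finally, by backpropagation $\nabla_{V_l}\cN^\theta$ is the outer product of $\bar h^\theta_{l-1}$ and a vector of norm at most $|V_L|\prod_{l<j<L}\|V_j\|_\op$. Its norm is thus at most $|V_L|(2\rho)^{L-1-l}(2\rho)^l\sqrt m\le H|\ba^\theta|$.
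\end{proof}

\subsection{Estimates for the optimization error}

\begin{prop}\label{prop:sgd}
Assume Setting~\ref{setting2}, let $g\in\cG_d$, and let $M_1,N\in\N$ with $N\le m$. Let $Z=(\bbT,\bbX)$, let $Y$ satisfy $\E[Y^2]\le1$ and $\E[Y|Z]=u_g(Z)$, and let $(Z_{n,i},Y_{n,i})$, $n,i\in\N$, be independent copies of $(Z,Y)$. Let $\bbF_n(\theta)=\frac1{M_1}\sum_{i=1}^{M_1}|\cN^\theta(Z_{n,i})-Y_{n,i}|^2$, let $\Theta_0=\theta_0$, and let $\Theta_n$ follow the recursion in \eqref{eq:sgd}. Then it holds for all $\bc\in\R^{m+1}$ that
\begin{equation}\label{eq:propsgd}
\E[\cE_g(\cN^{\Theta_N})]\le H^{-2}+3\|\langle\bc,\psi^{\theta_0}\rangle-u_g\|^2+\bigl(3|\bc|^2+10^5H^{16}\bigr)N^{-1/4}.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
We may assume $N\ge64H^8$, since otherwise the right hand side of \eqref{eq:propsgd} exceeds $1$. Let
\[
\eta=2N^{-3/4},\qquad\tau=\eta N=2N^{1/4},\qquad\Delta_*=2H^4\tau^2/m.
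\]
Then $\eta H^2\le1$ and $\Delta_*\le1$. Write $\avg_n$ for the average over the $n$-th batch $(Z_{n,i},Y_{n,i})_{i\le M_1}$, let $y_n=(\avg_nY^2)^{1/2}$, $\psi=\psi^{\theta_0}$, and $\ba_n=\ba^{\Theta_n}$. For a feature map $\chi$ let
\[
G_n(\ba,\chi)=\ba-\eta\avg_n\bigl[(\langle\ba,\chi(Z)\rangle-Y)\chi(Z)\bigr].
\]
By \eqref{eq:sgd} and \eqref{eq:normalize} we have $\ba_n=G_n(\ba_{n-1},\psi^{\Theta_{n-1}})$. We compare this with the process with frozen features given by $\bb_0=0$ and $\bb_n=G_n(\bb_{n-1},\psi)$. If $|\chi|\le H$, then with $R=\langle\ba,\chi(Z)\rangle-Y$ we have
\begin{equation}\label{eq:growth}
|G_n(\ba,\chi)|^2\le|\ba|^2-2\eta\avg_n[R(R+Y)]+\eta^2H^2\avg_nR^2\le|\ba|^2+\eta y_n^2.
\end{equation}

\emph{Step 1: the hidden layers.} Let $\mathcal A$ be the event $\{\sum_{n\le N}y_n^2\le H^2N\}$. Markov's inequality gives $\P(\mathcal A)\ge1-H^{-2}$, and on $\mathcal A$ we have $\sum_{n\le N}y_n\le HN$. We claim that on $\mathcal A$ it holds for all $n\le N$ that
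\begin{equation}\label{eq:induction}
|\ba_n|\le H\sqrt\tau\qquad\text{and}\qquad\Delta(\Theta_n)\le\Delta_*.
\end{equation}
This is clear for $n=0$. If it holds for all indices below $n$, then Lemma~\ref{lem:ann} applies to $\Theta_0,\dots,\Theta_{n-1}$. So \eqref{eq:growth} gives $|\ba_n|^2\le\eta\sum_{j\le n}y_j^2\le H^2\tau$, and the gradient bound gives
\[
\Delta(\Theta_n)\le\frac\eta m\sum_{j=1}^n(H|\ba_{j-1}|+y_j)H|\ba_{j-1}|\le\frac\tau m(H^2\sqrt\tau+H)H^2\sqrt\tau\le\Delta_*.
\]
This proves \eqref{eq:induction}. The affine map $G_n(\cdot,\psi)$ is nonexpansive, because the symmetric matrix $\eta\avg_n[\psi(Z)\psi(Z)^\top]$ has its spectrum in $[0,1]$. Lemma~\ref{lem:ann} hence shows on $\mathcal A$ that
\[
|\ba_n-\bb_n|\le|\ba_{n-1}-\bb_{n-1}|+\eta(2H|\ba_{n-1}|+y_n)H\Delta_*.
\]
Summing over $n$ gives $|\ba_N-\bb_N|\le3H^3\tau^{3/2}\Delta_*$. Therefore, on $\mathcal A$,
\begin{equation}\label{eq:e1}
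\|\cN^{\Theta_N}-\langle\bb_N,\psi\rangle\|^2\le\bigl(H|\ba_N-\bb_N|+|\ba_N|H\Delta_*\bigr)^2\le\bigl(4H^4\tau^{3/2}\Delta_*\bigr)^2\le2^{13}H^{16}N^{-1/4}.
\end{equation}

\emph{Step 2: the sampling noise.} Let $J(\ba)=\frac12\|\langle\ba,\psi\rangle-u_g\|^2$. This is a convex quadratic function whose Hessian $\Sigma$ satisfies $\eta\|\Sigma\|_\op\le\eta H^2\le1$. Let $\tilde\bb_0=0$ and $\tilde\bb_n=\tilde\bb_{n-1}-\eta\nabla J(\tilde\bb_{n-1})$. Since $\E[Y|Z]=u_g(Z)$, we have
\[
\bb_n-\tilde\bb_n=(\mathrm I-\eta\Sigma)(\bb_{n-1}-\tilde\bb_{n-1})+\eta\zeta_n,
\]
where $\zeta_n=\nabla J(\bb_{n-1})-\avg_n[(\langle\bb_{n-1},\psi(Z)\rangle-Y)\psi(Z)]$ has mean zero given the earlier batches. By \eqref{eq:growth} we have $\E[|\bb_{n-1}|^2]\le\tau$, so $\E[|\zeta_n|^2]\le2H^2(H^2\tau+1)\le4H^4\tau$. Hence
\begin{equation}\label{eq:e2}
\E\bigl[\|\langle\bb_N-\tilde\bb_N,\psi\rangle\|^2\bigr]\le H^2N\eta^2\cdot4H^4\tau=32H^6N^{-1/4}.
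\end{equation}

\emph{Step 3: gradient descent.} We have $J(\tilde\bb_n)\le J(\tilde\bb_{n-1})-\frac\eta2|\nabla J(\tilde\bb_{n-1})|^2$. With the convexity of $J$ this gives
\[
J(\tilde\bb_n)\le J(\bc)+\tfrac1{2\eta}\bigl(|\tilde\bb_{n-1}-\bc|^2-|\tilde\bb_n-\bc|^2\bigr).
\]
We sum over $n$ and use that $J(\tilde\bb_n)$ is non-increasing to obtain
\begin{equation}\label{eq:e3}
\|\langle\tilde\bb_N,\psi\rangle-u_g\|^2\le\|\langle\bc,\psi\rangle-u_g\|^2+|\bc|^2/\tau.
\end{equation}
On $\mathcal A$ we combine \eqref{eq:e1}, \eqref{eq:e2}, and \eqref{eq:e3}, and outside $\mathcal A$ we use $\cE_g\le1$. This yields \eqref{eq:propsgd}.
\end{proof}

\subsection{Estimates for the overall error}\label{subsec:proofupper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The label $Y=\frac1{M_2}\sum_{j=1}^{M_2}g(\bbX+W^j_{T-\bbT})$ satisfies $\E[Y|\bbT,\bbX]=u_g(\bbT,\bbX)$ and, by Jensen's inequality, $\E[Y^2]\le1$. Let $\rho=(T+2)d\Lambda\eps^{-2}$ and $H=(2\rho)^L$, so that $1/\eps\le H\le\fK^C$.

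Bounding the operator norm by the Frobenius norm gives $\E[\|V_1\|_\op]\le2\Lambda\sqrt m$. An $m\times m$ matrix with independent standard normal entries has expected operator norm at most $2\sqrt m$ (see \cite[Theorem~7.3.1]{Vershynin}). So $\E[\|V_l\|_\op]\le3$ for $2\le l<L$. By Markov's inequality, $\Theta_0$ violates \eqref{eq:good} with probability at most $3L\eps^2$.

On the event that \eqref{eq:good} holds we condition on $\Theta_0$ and apply Proposition~\ref{prop:sgd} with the vector $\bc$ from Proposition~\ref{prop:deep}. Since $m\ge N$, this shows for small $\eps$ that
\[
\E[\cE_g(\cN^{\Theta_N})]\le(3L+1)\eps^2+\tfrac3{10}\eps+\fK^CN^{-1/4}.
\]
If $c$ is large enough, then the right hand side is at most $\eps$ for all $\eps\le1/c$ and $N\ge\fK^c$.
\end{proof}

\begin{remark}
The proof uses only the two properties of $Y$ stated in its first sentence. For $S=0$ it therefore also covers the labels $Y=\varphi(\bbX+W_T+V)$ with measurable $|\varphi|\le1$ and any independent random vector $V$; take $g=\E[\varphi(\cdot+V)]$. In logarithmic coordinates this includes Black--Scholes and exponential L\'evy models whose Gaussian part is non-degenerate uniformly in $d$.
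\end{remark}

\section{Lower bounds for the deep Kolmogorov method}\label{sec:lower}

In this section we prove Theorems~\ref{thm:info} and~\ref{thm:hard}. Both proofs use plane waves. The heat flow multiplies a wave with frequency $s\in\Z^d$ by $e^{-2\pi^2|s|^2(T-t)}$, so the relevant quantity is
\begin{equation}
\mu_k=\E\bigl[e^{-4\pi^2k(T-\bbT)}\bigr],\qquad k\in\N_0.
\end{equation}

\subsection{Lower bounds for the number of function values}

\begin{lemma}\label{lem:mu}
Assume Setting~\ref{setting}. Then $\mu_k\ge e^{-40Tk}$, and $\mu_k\ge(1+40Tk)^{-1}$ if $S=T$. For small $\eps$ the integer $k_\eps=\lfloor\kappa(\eps)/(1+8000T)\rfloor$ satisfies $\kappa(\eps)/C\le k_\eps\le\kappa(\eps)$ and $\mu_{k_\eps}\ge100\eps$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mu}]
The first two bounds follow from $4\pi^2\le40$ and $(1-e^{-y})/y\ge(1+y)^{-1}$. They give $\mu_{k_\eps}\ge\eps^{1/200}$ if $S<T$ and $\mu_{k_\eps}\ge(1+\frac1{200\eps})^{-1}$ if $S=T$. Both quantities are at least $100\eps$ for small $\eps$.
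\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
Let $\eps$ be small, $k=k_\eps$, and $K=\#\{s\in\Z^d\colon|s|^2\le k\}$. Let $e_1,\dots,e_K$ consist of the constant $1$ and of $\sqrt2\cos(2\pi\langle s,\cdot\rangle)$ and $\sqrt2\sin(2\pi\langle s,\cdot\rangle)$ for one $s$ from each pair $\pm s$ with $0<|s|^2\le k$. These functions are orthonormal on $[0,1]^d$ and satisfy $\sum_je_j^2=K$. Let $k_j\le k$ be the value of $|s|^2$ that belongs to $e_j$.

Let $\xi\in\R^K$ be standard normal and independent of the algorithm, and let $g=\operatorname{sign}(\sum_j\xi_je_j)$ with $\operatorname{sign}(0)=1$. The vector $\hat g=(\int_{[0,1]^d}ge_j)_{j\le K}$ satisfies
\begin{equation}\label{eq:corr}
|\hat g|\le1,\qquad\E[\langle\hat g,\xi\rangle]=\int_{[0,1]^d}\E\Bigl[\Bigl|\sum_j\xi_je_j(x)\Bigr|\Bigr]\dd x=\sqrt{2K/\pi}.
\end{equation}
The functions $E_j(t,x)=\mu_{k_j}^{-1/2}e^{-2\pi^2k_j(T-t)}e_j(x)$ are orthonormal for the inner product $(\cdot,\cdot)$ of $\|\cdot\|$. As $g$ is $\Z^d$-periodic, we have $(u_g,E_j)=\mu_{k_j}^{1/2}\hat g_j$.

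Let $f$ be the output of the algorithm for $g$. Let $\hat f$ be the projection of $(\mu_{k_j}^{-1/2}(f,E_j))_{j\le K}$ onto the closed unit ball, with $\hat f=0$ if $\|f\|=\infty$. Bessel's inequality and $\mu_k\le\mu_{k_j}\le1$ give
\[
|\hat f-\hat g|^2\le\min\{4,\|f-u_g\|^2/\mu_k\}\le4\,\cE_g(f)/\mu_k.
\]
Hence $\E[|\hat f-\hat g|^2]\le\frac1{25}$. With \eqref{eq:corr} and the Cauchy--Schwarz inequality we obtain
\[
\E[\langle\hat f,\xi\rangle]\ge\bigl(\sqrt{2/\pi}-\tfrac15\bigr)\sqrt K\ge0.59\sqrt K.
\]
On the other hand, once the internal randomness of the algorithm is fixed, $\hat f$ takes at most $2^N$ values. The expected maximum of $2^N$ centered normal variables of variance at most $1$ is at most $\sqrt{2N\ln2}$. Thus $\sqrt{2N\ln2}\ge0.59\sqrt K$, which implies $N\ge K/4$.

If $d\ge\kappa(\eps)^2$, then $K\ge\binom dk\ge(d/k)^k\ge d^{k/2}$, and so $N\ge(2d)^{k/8}\ge\fK^{1/C}$ for small $\eps$. If $S=T$ and $d^2\le1/\eps$, then $K\ge(2\lfloor\sqrt{k/d}\rfloor+1)^d\ge(k/d)^{d/2}\ge\eps^{-d/8}$ and $\fK\le\eps^{-2d}$ for small $\eps$. Again $N\ge\fK^{1/C}$.
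\end{proof}

\subsection{Simulation of the training data from LWE samples}

For $s\in\{0,1\}^d$ with $k\ge1$ ones and for $\alpha>0$ let $P_{s,\alpha}$ be the law of
\begin{equation}
\bigl(x,\ \langle s,x\rangle+2\alpha\sqrt k\,\xi\bmod1\bigr),
\end{equation}
where $x$ is uniform on $[0,1)^d$ and $\xi$ is an independent standard normal variable. Proposition~\ref{prop:sim} turns a training algorithm into a test for $P_{s,\alpha}$.

We describe this test, and those in Proposition~\ref{prop:hybrid}, with real numbers. They are implemented by circuits as follows. Each of them computes $N^{O(1)}$ numbers from its input and from uniform and normal random variables. The formulas involve only sums, products, square roots, maxima, $\tri$, and reduction modulo $1$, so each number can be computed to $j$ digits at cost polynomial in $N$ and $j$, outside an event of probability $2^{-j}$. Every real number that is passed on to another algorithm is either $0$ or has a density bounded by $C2^N$. Indeed, it is uniform on $[0,S]$, $[0,1]$, or $[-1,1]$, or it contains, modulo $1$, an independent normal summand with standard deviation at least $\alpha\ge2^{-N}$. Hence $N^{O(1)}$ guard digits give all digits read by the other algorithm correctly, outside an event of probability $2^{-N}$. Finally, an ANN described by $N$ bits has Lipschitz constant $2^{N^{O(1)}}$ and can be evaluated to accuracy $2^{-N}$ at cost $N^{O(1)}$. An output that does not describe an ANN is read as the zero function. Below, $p$ denotes a sufficiently large absolute constant.

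\begin{prop}\label{prop:sim}
Assume Setting~\ref{setting}, let $M_2\in\N\cup\{\infty\}$, let $k,d,N\in\N$, $\eps\in(0,\mu_k/100]$ satisfy $k\le d$ and $N\ge\max\{\fC_{M_2}(d,\eps),d,\eps^{-2}\}$, let $M=\min\{M_2,N\}$, and let $\alpha\in[2^{-N},1]$ satisfy
\begin{equation}\label{eq:cond}
N\,\P(T-\bbT<4M\alpha^2)+N^2e^{-d/(2T)}\le\tfrac1{200}.
\end{equation}
Then there exists a test $\cD$ of cost at most $CN^p$ that reads $2N$ independent pairs in $[0,1)^d\times[0,1)$ and accepts
\begin{enumerate}[(i)]
\item with probability at most $0.1$ if the pairs are uniform, and
\item with probability at least $0.6$ if they have law $P_{s,\alpha}$ for some $s\in\{0,1\}^d$ with $k$ ones.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Let $(x_i,y_i)$, $i\le2N$, be the input. The test draws independent copies $t_i$ of $\bbT$ and independent standard normal variables $\xi_{i,j}$, $j\le M$. With $r_i=T-t_i$ and $\bar\xi_i=\frac1M\sum_j\xi_{i,j}$ it computes
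\begin{equation}\label{eq:simulate}
Y_{i,j}=\tri\Bigl(y_i+\sqrt{kr_i}\,(\xi_{i,j}-\bar\xi_i)+\sqrt{k\max\{r_i-4M\alpha^2,0\}}\;\bar\xi_i\Bigr).
\end{equation}
It runs the training algorithm from Definition~\ref{def:cost} on $(t_i,x_i,Y_{i,1},\dots,Y_{i,M})$, $i\le N$. Let $f$ be the realization of the resulting ANN, clipped to $[-1,1]$. The test computes
\[
\Xi=\frac1N\sum_{i=N+1}^{2N}f(t_i,x_i)Y_{i,1}
\]
with an error less than $\eps$ and accepts if the result is at least $5\eps$. Given $f$, the summands are independent and bounded by $1$. By Chebyshev's inequality, $\Xi$ deviates from its conditional mean by more than $4\eps$ with probability at most $(16N\eps^2)^{-1}\le\frac1{16}$.

Suppose first that the pairs are uniform. Then $Y_{i,1}$ is uniform on $[-1,1]$ and independent of $(t_i,x_i)$. The conditional mean of $\Xi$ vanishes, so $\cD$ accepts with probability at most $\frac1{16}+2^{-N}\le0.1$.

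Suppose now that the pairs have law $P_{s,\alpha}$. Let $g^\circ=\tri(\langle s,\cdot\rangle)$, and let $\mathbf J$ be the $M\times M$ matrix of ones. Given $(t_i,x_i)$ with $r_i\ge4M\alpha^2$, the arguments of $\tri$ in \eqref{eq:simulate} are, modulo $1$, the sum of $\langle s,x_i\rangle$ and a centered normal vector with covariance
\[
4k\alpha^2\mathbf J+kr_i\bigl(\mathrm I-\tfrac1M\mathbf J\bigr)+\tfrac kM(r_i-4M\alpha^2)\mathbf J=kr_i\,\mathrm I.
\]
This is the covariance of $(\langle s,W^j_{r_i}\rangle)_{j\le M}$. So for such $t_i$ the simulated sample has exactly the conditional law of a DKM sample for $g^\circ$. Moreover, for all $x\in[0,1]^d$ and $r\in[0,T]$ we have
\begin{equation}\label{eq:tail}
\P\bigl(g_s(x+W_r)\ne g^\circ(x+W_r)\bigr)\le\P(|\langle s,W_r\rangle|>d)\le2e^{-d/(2T)}.
\end{equation}
By \eqref{eq:cond}, the simulated data are therefore within total variation distance $\frac1{100}$ of an ideal experiment with $N$ DKM samples for $g_s$ followed by $N$ independent DKM samples for $g^\circ$.

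In the ideal experiment Markov's inequality and $|u_{g_s}|\le1$ show that $\|f-u_{g_s}\|\le2\sqrt\eps$ with probability at least $\frac34$. By \eqref{eq:tail} and \eqref{eq:cond} we have $\|u_{g_s}-u_{g^\circ}\|\le4e^{-d/(2T)}\le\sqrt\eps$. Since $\int_0^1\tri(y)\sqrt2\cos(2\pi y)\dd y=4\sqrt2/\pi^2$, we also have $\|u_{g^\circ}\|^2\ge32\pi^{-4}\mu_k\ge25\eps$. Thus, with probability at least $\frac34$, the conditional mean of $\Xi$ is
\[
(f,u_{g^\circ})\ge\|u_{g^\circ}\|\bigl(\|u_{g^\circ}\|-3\sqrt\eps\bigr)\ge10\eps.
\]
Hence $\cD$ accepts with probability at least $\frac34-\frac1{16}-\frac1{100}-2^{-N}\ge0.6$.
\end{proof}

\subsection{Reduction to LWE and planted \texorpdfstring{$k$}{k}-SUM}

The next result follows the hybrid arguments of \cite{Mic,GVV}. We include a proof because we need continuous inputs, secrets in $\{0,1\}^d$, and the second alternative.

\begin{prop}\label{prop:hybrid}
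Let $n,a\in\N$, $q=n^{a+1}$, assume the hypotheses of Proposition~\ref{prop:sim} with $\alpha=n^{-a}$, and assume $n\le N$ and $q\le2^N$. Then there exists a test of cost at most $CN^p$ that
\begin{enumerate}[(a)]
\item\label{it:a} has advantage at least $\frac1{20d}$ for $\LWE_{n,a}$, or
\item\label{it:b} has advantage at least $\frac15$ for $\SUM_{n,a,d,k}$.
\end{enumerate}
If $\binom dk\ge16q^n$, then \ref{it:a} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:hybrid}]
In this proof real matrices have $2N$ rows and are taken modulo $1$, and the random objects we introduce are independent. Let $s$ be uniform among the vectors in $\{0,1\}^d$ with $k$ ones. Let $B\in\Z_q^{2N\times n}$, $A\in\Z_q^{n\times d}$, $\omega\in\Z_q^n$, and $U\in[0,1)^{2N\times d}$ be uniform, and let $Z,Z'\in\R^{2N\times d}$ be standard normal. Let $E\in\R^{2N\times(d+1)}$ have independent centered normal entries, of variance $2\alpha^2$ in the first $d$ columns and $2k\alpha^2$ in the last. For a matrix $X$ with $d$ columns let
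\[
\Psi(X)=\bigl(X+\alpha Z',\ (X-\alpha Z')s\bigr).
\]
This is well defined modulo $1$ because $s$ has integer entries. Let $\pi_0,\dots,\pi_3$ be the acceptance probabilities of the test $\cD$ from Proposition~\ref{prop:sim} on the rows of
\[
X_0=\Psi(U),\qquad X_1=\Psi(BA/q+\alpha Z),\qquad X_2=B(A,\omega)/q+E,\qquad X_3\text{ uniform}.
\]

The matrix $\tilde U=U+\alpha Z'$ is uniform and independent of $(Z',s)$, and $X_0=(\tilde U,\tilde Us-2\alpha Z's)$. So, given $s$, the rows of $X_0$ are independent with law $P_{s,\alpha}$. Proposition~\ref{prop:sim} thus shows that
\begin{equation}\label{eq:gaps}
|\pi_0-\pi_1|+|\pi_1-\pi_2|+|\pi_2-\pi_3|\ge\tfrac12.
\end{equation}

Next, $X_1=B(A,As)/q+\alpha(Z+Z',(Z-Z')s)$. The matrices $Z+Z'$ and $Z-Z'$ are independent. Hence, for every value of $s$, the second summand has the law of $E$. So $X_1$ has the law of $B(A,As)/q+E$. If $|\pi_1-\pi_2|\ge\frac14$, then the test that applies $\cD$ to $BA'/q+E$ on input $A'$ has advantage at least $\frac14$ for $\SUM_{n,a,d,k}$.

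Otherwise one of the other two terms in \eqref{eq:gaps} exceeds $\frac18$. Call a matrix with $j$ columns an \emph{LWE matrix} if it is distributed as $BA'/q+\alpha Z''$ with uniform $A'\in\Z_q^{n\times j}$ and standard normal $Z''$. The random map $\Psi$ sends a uniform matrix with $d$ columns to $X_0$ and an LWE matrix to $X_1$. Likewise, adding independent normal noise of variance $\alpha^2$ in the first $d$ columns and $(2k-1)\alpha^2$ in the last sends a uniform matrix with $d+1$ columns to $X_3$ and an LWE matrix to $X_2$. In both cases we distinguish an LWE matrix with at most $d+1$ columns from a uniform one with advantage $\frac18$.

Now replace the columns of the LWE matrix by uniform columns one at a time. One of these replacements changes the acceptance probability by at least $\frac1{8(d+1)}\ge\frac1{16d}$. An instance of $\LWE_{n,a}$ with $2N$ pairs supplies $B$ and this column, and the other columns can be generated from $B$. This gives a test with advantage at least $\frac1{16d}$ for $\LWE_{n,a}$.

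Rounding changes each advantage by at most $2^{1-N}$. Since $N\ge\max\{d,10^4\}$, we obtain \ref{it:a} or \ref{it:b}.

The last assertion is the leftover hash lemma. For distinct $s,s'\in\{0,1\}^d$ the vector $s-s'$ has an entry $\pm1$, so $\P(As=As')=q^{-n}$. Two independent copies of $(A,As)$ thus coincide with probability at most $q^{-nd}(q^{-n}+\binom dk^{-1})$. By the Cauchy--Schwarz inequality, the total variation distance of $(A,As)$ from the uniform distribution is at most $\frac12(q^n/\binom dk)^{1/2}\le\frac18$. This excludes \ref{it:b}.
\end{proof}

\subsection{Lower bounds for the training cost}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each case we choose $a$, and $d,k,\eps,N$ as functions of $n$, such that for large $n$ all hypotheses of Proposition~\ref{prop:hybrid} hold, except possibly $N\ge\fC_{M_2}(d,\eps)$. The conclusion of that proposition will be excluded by the assumed hypotheses, and so $\fC_{M_2}(d,\eps)>N$ for all large $n$. To check \eqref{eq:cond} we use $\P(T-\bbT<h)\le h/T$, which implies
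\begin{equation}\label{eq:early}
N\,\P(T-\bbT<4M\alpha^2)\le4N^2n^{-2a}/T.
\end{equation}

\emph{Item~\ref{it:1}.} Fix an integer $j\ge2$ and let
\[
k=n^2,\qquad d=\lceil100+4000T\rceil k,\qquad\eps=1/d,\qquad N=d^j,\qquad a=3j.
\]
Lemma~\ref{lem:mu} gives $\mu_k\ge100\eps$. For large $n$, \eqref{eq:early} implies \eqref{eq:cond}, and $\binom dk\ge2^{n^2}\ge16q^n$. Alternative~\ref{it:a} contradicts (H1). Hence $\fC_\infty(d,1/d)>d^j$ for all large $n$. As $j$ is arbitrary, item~\ref{it:1} follows.

\emph{Item~\ref{it:2}.} Take $\beta,\delta$ from (H2), let $a=1$, and let
\[
k=\bigl\lceil2\sqrt{n\log_2n}\bigr\rceil,\qquad d=k\,2^{\lceil60T\rceil k},\qquad\eps=1/d,\qquad N=\bigl\lceil2^{\delta n^\beta/(2p)}\bigr\rceil.
\]
Lemma~\ref{lem:mu} gives $\mu_k\ge2^{-60Tk}\ge100\eps$ once $k\ge100$. Moreover, $\binom dk\ge2^{k^2}\ge q^{2n}\ge16q^n$ for large $n$. The number $\ln d$ is of order $\sqrt{n\ln n}$. So for large $n$ we have $N\ge d^2$, because $\beta>\frac12$, and $N^2e^{-d/(2T)}\to0$. The probability in \eqref{eq:cond} vanishes as soon as $4M_2n^{-2}\le T-S$. Alternative~\ref{it:a} contradicts (H2). Hence $\ln\fC_{M_2}(d,1/d)\ge\frac{\delta\ln2}{2p}n^\beta$ for all large $n$. Since $(\ln d)^2/\ln\ln d$ is of order $n$, item~\ref{it:2} follows.

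\emph{Item~\ref{it:3}.} Take $\delta$ from (H3). Fix $\eps$ so small that Lemma~\ref{lem:mu} applies and that $k=k_\eps$ satisfies $j:=\lfloor\delta k/(4p)\rfloor\ge1$. Let
\[
d=n^2,\qquad N=d^j,\qquad a=3j.
\]
For large $n$, \eqref{eq:early} implies \eqref{eq:cond}, and $CN^p\le Cn^{\delta k/2}\le n^{\delta k}$. Alternative~\ref{it:a} contradicts (H1), and alternative~\ref{it:b} contradicts (H3). Hence $\fC_\infty(d,\eps)>d^j$ for all large $n$. Since $j\ge\delta k/(8p)\ge\delta\kappa(\eps)/C$, item~\ref{it:3} follows.

Finally, a polynomial bound in $d$ and $1/\eps$ is incompatible with item~\ref{it:1}, with item~\ref{it:2} because $2\beta>1$, and with item~\ref{it:3} because $\kappa(\eps)\to\infty$ as $\eps\to0$.
\end{proof}

\end{document}
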